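# The Exact Round Complexity of Decentralized Federated Multi-Task Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized multi-task representation learning recovers a low-rank feature matrix from data held by the nodes of a network, none of which has enough samples to learn alone. Diffusion-based algorithms reach accuracy $\epsilon$ in a number of rounds proportional to $\log(1/\epsilon)$, the inverse spectral gap and the squared condition number. We determine how many rounds are necessary for Gaussian data when the local sample sizes are proportional to the dimension $d$. With one task per node, on every connected graph and for every configuration of tasks, the answer is $(2+o(1))\log(1/\epsilon)/\log(1/\rho^\star)$ whenever $\rho^\star<1$. Here $\rho^\star$ is defined by explicit linear matrix inequalities in the graph distances. The lower bound covers all protocols that send $o(d^2)$ bits, with unlimited local computation and data reuse, for every $\epsilon\to0$ with $\log(1/\epsilon)=o(d)$. A matching algorithm needs neither sample splitting nor knowledge of the task coefficients. We also obtain an exact minimax rate for nodes with several tasks.

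## I. Introduction

In multi-task representation learning (MTRL), several regression vectors lie in one unknown $r$-dimensional subspace of $\mathbb R^d$. In the decentralized federated version, the tasks sit at the nodes of a graph, and the nodes exchange messages much smaller than their datasets. Building on AltGDmin [3], Kang and Moothedath [1], [2] gave a diffusion algorithm whose gradient phase takes
$$O\Big(\kappa^2\,\frac{\log(Lr\kappa)}{\log(1/\gamma(W))}\,\log\frac1\epsilon\Big)$$
rounds. Here $L$ is the number of nodes, $\kappa$ is the condition number, and $1-\gamma(W)$ is the spectral gap. Their advance was to remove a second factor $\log(1/\epsilon)$, and their experiments showed little sensitivity to sparse connectivity. This raises the question of which remaining factors are unavoidable, and which property of the network sets the speed.

Existing lower bounds do not answer it. The multi-round bounds of [4], [5] restrict the iterates to linear spans, and [4] asks for bounds without such an assumption. State-evolution bounds [6] concern first-order methods and fix the number of iterations before $d\to\infty$, so they say nothing about $\epsilon=1/d$. The closest unrestricted result is [8], which settles a question of [7]: a one-pass learner with subquadratic memory needs $\Omega(d\log(1/\epsilon))$ noiseless samples. It gives no sharp constant and does not let the learner revisit data. The gap between spectral bounds and observed speed was studied for decentralized SGD in [9].

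We borrow several ideas. The local update is the extrinsic step of orthogonal and vector approximate message passing [10], [11]; see [12] for decentralized message passing on trees. The converse uses a finite-difference form of the van Trees argument, whose usual form appears in distributed estimation in [13]. The comparison of posterior replicas through a Gram determinant, and the use of ball-growth conditions, are adapted from [8]. The main new ingredient is a transport-and-reflection argument. It shows, with the sharp constant, that a node's messages cannot be sensitive to changes in its parameter that are small compared with its own uncertainty. The argument is scale-free, so it can be applied in every round.

The contributions are the following.

- We bound the error of every node after each of the first $d$ rounds, for all protocols with $o(d^2)$ bits. The bound is exact for each fixed round and has the exact exponential rate.
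- We give an algorithm that attains this rate on a single dataset with unknown task coefficients.
- We compute the rate. It is invariant under the transformations that change conditioning, and on long cycles it stays bounded away from one although the spectral gap vanishes.

## II. Notations and Problem Formulation

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B(z,x)$ is an open ball. $P_W$ projects onto the subspace, or column space, $W$. For two $r$-dimensional subspaces, $\mathrm{SD}(U_1,U_2)=\|(I-P_{U_1})P_{U_2}\|$. We write $\gamma$ for a standard Gaussian law, and $\mathrm{KL}$, $H$, $I(\cdot\,;\cdot)$ for relative entropy, entropy and mutual information.

**Problem Setting.** Node $g\in[L]$ holds one task, with parameter $\theta_g=Ub_g$ and data
$$D_g=(X_g,y_g),\qquad y_g=X_g\theta_g,\qquad X_g\in\mathbb R^{n_g\times d}.$$
The representation $U\in\mathbb R^{d\times r}$ is shared. We call $b_g$ the *head* of the task, and put $B=[b_1,\dots,b_L]$ and $\Theta=UB$. With $P_g=X_g^\dagger X_g$, node $g$ knows $P_g\theta_g=X_g^\dagger y_g$. Section V treats nodes with several tasks.

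**Decentralized Setting.** Let $\tau_{ig}$ be the graph distance and $\tau_{\max}$ the diameter. After $k\ge0$ rounds, node $g$ forms an estimate $\hat\theta_g(k)$ and a binary message $\Pi_g(k)$. Both are arbitrary measurable functions of $D_g$, of random seeds and of the messages received so far. The message reaches node $i$ after $k+\tau_{ig}$ rounds.

This model contains every protocol in which only neighbors communicate. Conversely, flooding implements it at a constant factor in bits. The proofs use only that $\tau$ is an integer-valued metric.

A protocol is *federated* if it always sends $o(d^2)$ bits in total. Some such restriction is needed, because the raw data consist of order $d^2$ numbers and could otherwise be collected in $\tau_{\max}$ rounds.

**Learning Objective.** Following [1], a protocol is *$\epsilon$-accurate* if $\|\hat\theta_g-\theta_g\|\le\epsilon\|\theta_g\|$ at every node. We also consider the criterion $\mathrm{SD}(\hat U_g,U)\le\epsilon$ at every node.

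**Assumptions.**

*Assumption 1.* The graph is connected, and the heads are nonzero and span $\mathbb R^r$. The graph and the heads are fixed as $d\to\infty$.

*Assumption 2.* The entries of $U,X_1,\dots,X_L$ are independent standard Gaussians.

*Assumption 3.* Every node is data-scarce: $n_g/d\to\alpha_g\in(0,1)$.

Constants may depend on the graph, the heads, the $\alpha_g$ and fixed tolerances, but never on $d$ or the round.

## III. Rate-Optimal Decentralized MTRL

**Error Recursion.** Let $\mathcal N_i(k)=\{g\ne i:\tau_{ig}\le k\}$, and define
$$A_i(k)=I+\sum_{g\in\mathcal N_i(k)}\frac{\alpha_g\,b_gb_g^\top}{e_g(k-\tau_{ig})},\qquad e_i(k)=(1-\alpha_i)\,b_i^\top A_i(k)^{-1}b_i.\tag{1}$$
This is a delayed relative of the regularized Tyler iteration [14]. Call $\rho\in(0,1)$ *admissible* if there are $w_1,\dots,w_L>0$ with
$$\frac{1-\alpha_i}{\alpha_i}\,w_ib_ib_i^\top\preceq\sum_{g\ne i}\rho^{\tau_{ig}}\,w_gb_gb_g^\top\quad\text{for all }i.\tag{2}$$
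Let $\rho^\star$ be the infimum of the admissible values, or $1$ if there are none. Taking traces at the node with the largest $w_i\|b_i\|^2$ shows that $\rho^\star>0$.

**Proposition 1.** If $\rho^\star<\rho<1$, then $e_i(k)\le C\rho^k$ for all $i,k$. If $\rho<\rho^\star$, then some node has $e_i(k)\ge c\rho^k$ for all $k$.

*Proof.* Put $c_i=(1-\alpha_i)/\alpha_i$. By (1), $w_i(k):=\alpha_i/e_i(k)$ is the largest number with $c_iw_i(k)b_ib_i^\top\preceq A_i(k)$.

For the first claim, scale a solution of (2) so that $\sum_gw_gb_gb_g^\top\preceq I$. If $w_g(l)\ge\rho^{-l}w_g$ for all $g$ and $l<k$, then
$$A_i(k)\succeq\rho^{-k}\sum_{g\neq i}\rho^{\tau_{ig}}w_gb_gb_g^\top,$$
since $I$ dominates the terms with $\tau_{ig}>k$. Hence $w_i(k)\ge\rho^{-k}w_i$.

For the second claim, let $\bar w_i=\sum_{k\le N}\rho^kw_i(k)$. Summing the defining inequalities gives
$$c_i\bar w_ib_ib_i^\top\preceq\frac{I}{1-\rho}+\sum_{g\ne i}\rho^{\tau_{ig}}\bar w_gb_gb_g^\top.$$
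Suppose every $\bar w_g$ tends to infinity with $N$. For any $\eta>0$ and large $N$, we then have $I/(1-\rho)\preceq\eta\sum_g\bar w_gb_gb_g^\top$. Taking $\eta$ small makes any given $\rho'\in(\rho,\rho^\star)$ admissible, a contradiction. So some $\bar w_i$ stays bounded. ∎

**Algorithm 1 (delayed diffusion).** For $k=0,1,\dots$, node $i$ performs three steps.

1. *Combine:* $\displaystyle m=\sum_{g\in\mathcal N_i(k)}\frac{\alpha_g\,b_g^\top A_i(k)^{-1}b_i}{e_g(k-\tau_{ig})}\,z_g(k-\tau_{ig})$.
2. *Adapt:* $\hat\theta_i(k)=m+P_i(\theta_i-m)$.
3. *Send:* $z_i(k)=m+\alpha_i^{-1}P_i(\theta_i-m)$.

The heads need not be known. By the Woodbury identity, the coefficients in line 1 and the number $e_i(k)$ are continuous functions of the inner products $b_g^\top b_h$ among nodes within distance $k$ of $i$. Node $i$ replaces these by $z_g(0)^\top z_h(0)/d$ for $g\ne h$, and by $\alpha_g\|z_g(0)\|^2/d$ for $g=h$. These estimates are consistent, because $z_g(0)=P_g\theta_g/\alpha_g$ and the $P_g$ are independent uniformly random projections.

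**Algorithm 2 (restarts).** Fix integers $K_1\ge K_0$. Run Algorithm 1 for $K_1$ rounds, store its coefficients, and flood the outputs, so that all nodes hold the same $\hat\Theta=[\hat\theta_1,\dots,\hat\theta_L]$. Then repeat the following epoch.

1. Let $\hat U$ contain the top $r$ left singular vectors of $\hat\Theta$. Put $T_g=\hat U(\hat U^\top P_g\hat U)^{-1}\hat U^\top P_g$ and $P_g'=P_g-P_gT_g$.
2. Run Algorithm 1 for $K_0$ rounds with the stored coefficients and with $P_g'$ in place of $P_g$. Call the outputs $f_g$.
3. Node $g$ computes $\theta_g^+=f_g+T_g(\theta_g-f_g)$ and floods $\theta_g^+-\hat\theta_g$. All nodes add these increments to $\hat\Theta$.

Each transmitted vector $x$ is rounded to within $\chi_d\|x\|+e^{-d^2}$, where $\chi_d\ge1/d$ tends to zero as slowly as we like. Sending its norm and a point of a spherical net costs $O(d\log(1/\chi_d))$ bits. Vectors of norm above $e^d$ are replaced by zero.

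**Theorem 1.** Suppose that Assumptions 1–3 hold, and fix $\eta\in(0,1)$.

1. For every federated protocol, even one that knows $B$, with probability $1-O(d^{-2})$,
$$\|\hat\theta_i(k)-\theta_i\|^2\ge(1+\eta)^{-k-1}e_i(k)\,d\qquad\text{for all } i \text{ and all } k\le d.$$
2. For each fixed $k$, Algorithm 1 satisfies $\|\hat\theta_i(k)-\theta_i\|^2/d\to e_i(k)$ in probability.
3. Let $\rho^\star<\rho<1$. For suitable $K_0,K_1$, with probability $1-o(1)$, the current estimates of Algorithm 2 after every number $k\le d$ of rounds satisfy $\|\hat\Theta-\Theta\|_F^2\le C\rho^kd$ and $\mathrm{SD}(\hat U,U)^2\le C\rho^k$.
4. Let $\rho^\star<1$, $\epsilon\to0$ and $\log(1/\epsilon)=o(d)$, and put
$$K_\epsilon=\frac{2\log(1/\epsilon)}{\log(1/\rho^\star)}.$$
Some federated protocol is $\epsilon$-accurate within $(1+\eta)K_\epsilon$ rounds with probability $1-o(1)$. Every federated protocol with $(1-\eta)K_\epsilon$ rounds is $\epsilon$-accurate with probability $o(1)$. Both statements also hold for the subspace criterion.

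**Communication Complexity.** Each link carries $O(L)$ vectors per round. Condition (2) is unchanged under $b_g\mapsto c_gMb_g$, for invertible $M$ and nonzero scalars $c_g$. Thus making the tasks ill-conditioned or unequal in norm by such a map does not affect $K_\epsilon$. The graph enters only through its distances.

## IV. Proof of Theorem 1

We use two known results.

**Proposition 2** ([15]). Any law $\mu$ on a Euclidean space can be coupled with $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\gamma)$.

**Proposition 3.** Let $P_1,\dots,P_L$ be independent uniformly random projections whose normalized ranks tend to $\alpha_g\in(0,1)$. Let $x$ be a fixed noncommutative polynomial of degree $k$.

(a) The normalized trace and the norm of $x(P_1,\dots,P_L)$ converge in probability to those of $x$ evaluated at free projections of traces $\alpha_g$.

(b) At these free projections, $\|x\|\le C(k+1)^{3/2}\|x\|_2$, where $\|x\|_2^2=\mathrm{tr}(x^*x)$ and $C$ depends only on the $\alpha_g$.

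Part (a) follows from strong asymptotic freeness of GOE and deterministic matrices [16]; see [17] for the complex case. Indeed, $X_g$ is an off-diagonal block of a GOE matrix. The nonzero spectrum of $X_g^\top X_g/d$ stays away from zero, so $P_g$ is a continuous function of it. Part (b) is the Haagerup inequality for free products [18, Section 3].

Steps 1–3 prove part 1 of the theorem, and Steps 4–6 prove the rest.

**Definitions.** Fix the seeds, so that the protocol is deterministic. Its number of transcripts is at most $e^{\mathsf b}$, where we may take $d^{3/2}\le\mathsf b=o(d^2)$. Let
$$\Pi^{i,k}=\{\Pi_g(l):l\le k-\tau_{ig}\}.$$
By the triangle inequality, $\Pi^{i,k}$ contains $\Pi^{g,k-\tau_{ig}}$.

A value of $\Pi^{g,l}$ determines the set $\mathcal R_{g,l}$ of datasets on which node $g$, given the listed incoming messages, produces its listed outgoing ones. For arbitrary datasets, $\Pi^{i,k}=\pi$ holds exactly when
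$$D_i\in\mathcal R_{i,k}\quad\text{and}\quad D_g\in\mathcal R_{g,k-\tau_{ig}}\ \text{ for all } g\in\mathcal N_i(k),\tag{3}$$
with the sets determined by $\pi$. This is the usual rectangle property.

Define $\tilde A_i(k),\tilde e_i(k)$ by (1) with $1-\alpha_i$ replaced by $(1-\alpha_i)/(1+\eta)$. Induction gives $\tilde e_i(k)\ge(1+\eta)^{-k-1}e_i(k)$. Put $s_i(k)=\sqrt{d\,\tilde e_i(k)}$.

Let $v=v_i(k)$ be the positive multiple of $\tilde A_i(k)^{-1}b_i$ with $(v^\top b_i)^2=\eta\,\tilde e_i(k)$. With $\delta_g^2=(v^\top b_g)^2/\tilde e_g(k-\tau_{ig})$, we have
$$\|v\|^2+\sum_{g\in\mathcal N_i(k)}\alpha_g\delta_g^2=v^\top\tilde A_i(k)v=(1-\alpha_i)\frac{\eta}{1+\eta}.\tag{4}$$
Choose a constant $M\ge\max(2,\max_g\alpha_g^{-1/2})$ such that
$$\frac{\eta+2L}{M^2}<\min_i(1-\alpha_i)\Big(\log(1+\eta)-\frac{\eta}{1+\eta}\Big).\tag{5}$$
By (4), $\delta_g\le M$.

For independent standard Gaussian $X$ and $w$, define the likelihood factor and its smoothed version,
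$$F_{g,l}(\theta)=\Pr\{(X,X\theta)\in\mathcal R_{g,l}\},\qquad \tilde F_{g,l}(\theta)=\Pr\{(X,X\theta+s_g(l)w/M)\in\mathcal R_{g,l}\}.$$
For $i\ne g$, take $v$ and $\delta_g$ as above with $k=l+\tau_{ig}$. Let $\mathcal H_{g,i}(l)$ be the event that
$$F_{g,l}(\theta_g)\le\exp\Big(\frac{n_g\delta_g^2}{2}+\frac d{M^2}\Big)\tilde F_{g,l}\big(\theta_g+(v^\top b_g)\xi\big)\tag{6}$$
for all but a fraction $1/(4L)$ of the points $\xi$ on the sphere of radius $\sqrt d$ in $\ker X_i$.

Finally, let $\zeta_0$ be an independent standard Gaussian vector. Put $V_i(k)=\theta_i+M\sqrt{\tilde e_i(k)}\,\zeta_0$ and
$$\mathcal G_0=\{\|U\|,\|\zeta_0\|<2\sqrt d\},\qquad \mathcal G_i(k)=\mathcal G_0\cap\bigcap_{g\in\mathcal N_i(k)}\mathcal H_{g,i}(k-\tau_{ig}).$$
The variable $V_i(k)$ is used only in the analysis. On $\mathcal G_0$ it confines $\theta_i$ to a ball of radius $2Ms_i(k)$.

***Step 1. Smooth incoming factors leave a node uncertain.***

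**Lemma 1.** There is $\beta>0$ such that the following holds for large $d$. For all $i$, $k\le d$ and $x\in(0,1]$, and every function $z$ of $(V_i(k),\Pi^{i,k},D_i)$,
$$\Pr\{\mathcal G_i(k),\ \|\theta_i-z\|\le x\,s_i(k)\}\le e^{-\beta d}x^{\beta d}.$$

*Proof.* By (3), the joint density of $(U,V_i(k),X_i,\Pi^{i,k})$ is
$$p(U,V,X_i,\pi)=\gamma(U)\,\phi(V-Ub_i)\,\gamma(X_i)\,\mathbf 1\{(X_i,X_iUb_i)\in\mathcal R_{i,k}\}\prod_{g\in\mathcal N_i(k)}F_{g,k-\tau_{ig}}(Ub_g),$$
where $\phi$ is the density of $V_i(k)-\theta_i$. Let $\tilde p$ be the same expression with $\tilde F$ in place of $F$. It is also a probability density: it describes the protocol run with noisy labels at the other nodes.

Fix a point $(U,V,X_i,\pi)$ of the event in the lemma. Draw $\xi$ uniformly from the sphere of radius $\sqrt d$ in $\ker X_i$. With probability at least $1/2$, all the inequalities (6) hold, and the cosines of the angles between $\xi$ and each of $Uv$, $\zeta_0$, $\theta_i-z$ are at most $d^{-1/3}$ in absolute value.

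For such $\xi$, put $Z=U+\xi v^\top$. Since $X_iZb_i=X_iUb_i$, neither $D_i$ nor $z$ changes when $U$ is replaced by $Z$. Comparing the densities factor by factor and using (4) gives
$$p(U,V,X_i,\pi)\le e^{\Lambda}\,\tilde p(Z,V,X_i,\pi),\qquad \Lambda=\frac d2\Big[(1-\alpha_i)\frac\eta{1+\eta}+\frac{\eta+2L}{M^2}\Big]+o(d).$$

Moreover, $Zb_i-z$ is the sum of $\theta_i-z$ and a nearly orthogonal multiple of $\xi$ of length $\sqrt\eta\,s_i(k)$. Therefore
$$\sin^2\angle(\xi,Zb_i-z)\le\frac{1+o(1)}{1+\eta/x^2}.\tag{7}$$

Now change variables from $U$ to $Z$ for fixed $(X_i,\xi)$. The probability in the lemma is at most $2e^\Lambda$ times the probability of (7) when $(Z,V,X_i,\pi)\sim\tilde p$ and $\xi$ is then drawn uniformly in $\ker X_i$.

A uniform direction in an $N$-dimensional subspace has squared sine at most $t$ with a fixed vector with probability at most $t^{(N-1)/2}$. The resulting bound is
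$$e^{\Lambda+o(d)}(1+\eta/x^2)^{-(d-n_i-1)/2}.$$
The weighted AM–GM inequality gives $1+\eta/x^2\ge(1+\eta)x^{-2\eta/(1+\eta)}$, and (5) completes the proof. ∎

***Step 2. An uncertain node has a smooth factor.***

**Lemma 2.** For large $d$, all $g\ne i$ and all $l\le d$,
$$\Pr\{\mathcal G_g(l)\setminus\mathcal H_{g,i}(l)\}\le4Ld^{-3}.$$

*Proof.* Drop the indices $g,l$ and rescale parameters and labels so that $s_g(l)=1$. Put $\sigma=1/M$ and $\omega=(V_g(l),\Pi^{g,l})$. With a fresh standard Gaussian vector $\zeta$, the perturbation in (6) can be written as
$$\xi=\delta\,P_{\ker X_i}\zeta/\|P_{\ker X_i}\zeta\|,\qquad 0\le\delta\le M.$$
Let $\mathcal B$ be the event that $\mathcal G_g(l)$ holds and
$$\log\frac{F(\theta)}{\tilde F(\theta+\xi)}>\frac{n\delta^2}2+\sigma^2d.\tag{8}$$
By Markov's inequality it suffices to prove $\Pr(\mathcal B)\le d^{-3}$. Suppose this fails along a sequence $d\to\infty$, with indices that may depend on $d$. We construct a law $\nu$, concentrated on $\mathcal B$, under which the left side of (8) has mean at most $n(\delta^2+\sigma^2)/2+o(d)$. That is a contradiction.

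Choose integers $q,a$ with $\mathsf b/d\ll q\ll a\ll d$, where $\ll$ means that the ratio tends to zero.

*Step 2.1. Choosing a center.* For each $(\omega,D)$, consider the measure $m=\Pr(\mathcal B,\ \theta\in\cdot\mid\omega,D)$, of total mass $|m|$. Call $m(\mathbb B(z,x))/x^a$ the *score* of the ball $\mathbb B(z,x)$.

The ball $\mathbb B(V,2M)$ has score $|m|(2M)^{-a}$. By Lemma 1, summed over dyadic radii, the supremum of the scores of balls of radius at most $1$ has mean at most $e^{-\beta d+o(d)}$. Discard the pairs $(\omega,D)$ for which this supremum is at least $|m|(2M)^{-a}$. This removes probability $o(d^{-3})$ from $\mathcal B$.

For each remaining pair, select a ball whose score is at least $|m|(2M)^{-a}$ and at least half the supremum over all balls. Its radius lies in $(1,2M]$, and its mass is at least $|m|(2M)^{-a}$. Round its center to $z=z(\omega,D)\in V+d^{-2}\mathbb Z^d$. Increase its radius by between $1/d$ and $2/d$ to a multiple $s$ of $1/d$, and keep only the value of $s$ that carries the most mass.

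Let $\nu$ be the original law conditioned on $\mathcal B$, on the retained pairs, and on $\theta$ lying in the selected ball. Then $\nu\le e^{o(d)}\Pr$, and $s\ge1$ is deterministic and bounded. From now on, expectations and information quantities refer to $\nu$.

The vector $u=(\theta-z)/s$ satisfies $\|u\|\le1$ and
$$\nu\{u\in\mathbb B(u_0,x)\mid\omega,D\}\le3x^a\quad\text{for all }u_0,x.\tag{9}$$
We draw three consequences.

First, a cap $\{\|u\|\le1,\ w^\top u>x\}$ with $\|w\|=1$ lies in a ball of radius $\sqrt{1-x^2}$. It therefore has conditional probability at most $3e^{-ax^2/2}$, which gives
$$\mathbb E[uu^\top\mid\omega,D]\preceq(12/a)I.\tag{10}$$

Second, let $\mathcal A$ be an affine space of dimension at most $q$, and let $x\le1$. The points of the unit ball within distance $x$ of $\mathcal A$ are covered by $(3a/(qx))^q$ balls of radius $(1+q/a)x$. By (9), they have conditional probability at most $e^{o(a)}x^{a-q}$. Hence, uniformly in $\mathcal A$,
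$$\mathbb E[\log\mathrm{dist}(u,\mathcal A)\mid\omega,D]\ge-o(1).\tag{11}$$
In particular, $\|u\|\to1$ in probability.

Third, $Xu=(y-Xz)/s$ is determined by $(\omega,D)$, so it equals $X\,\mathbb E[u\mid\omega,D]$. Gaussian tails and $\nu\le e^{o(d)}\Pr$ give $\mathbb E\|X\|^4=O(d^2)$. With (10), this yields
$$\mathbb E\|y-Xz\|^2=s^2\,\mathbb E\|Xu\|^2=o(d).\tag{12}$$

*Step 2.2. An entropy inequality.* Put $\omega'=(\omega,z)$ and
$$\mathcal K=\mathbb E\,\mathrm{KL}(\nu_{X\mid\omega',\theta}\|\gamma),\qquad \mathcal J=\mathbb E\log\frac{d\nu_{D\mid\omega'}}{d(\gamma\otimes dy)}.$$
These are finite: $\nu$ has bounded density with respect to a law under which $(\theta,V,X)$ is a nondegenerate Gaussian, and the rest of $\omega'$ takes finitely many values given $V$. There are at most $e^{O(\mathsf b)}$ such values, so $\mathcal K=O(\mathsf b)$.

By (3), the original law of $X$ given $(\omega,\theta)$ is $\gamma$ conditioned on an event of probability $F(\theta)$. Also $z$ is a function of $(\omega,\theta,X)$, and $\mathrm{KL}(\nu\|\Pr)=o(d)$. The chain rule gives
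$$\mathcal K\le\mathbb E\log\frac1{F(\theta)}+H(z\mid\omega,\theta)+o(d).\tag{13}$$

Let $t=\sigma/s$ and $X_0=\sqrt{1-t^2}\,X+tG$, where $G$ is a fresh standard Gaussian matrix. We claim that
$$\mathcal K-\mathcal J\ge I(X_0;\theta\mid\omega')+\frac n2\log(2\pi\sigma^2)+\frac n2(1-t^2)-o(d).\tag{14}$$

Condition on $(\omega',X_0)$, and let $\gamma_0=N(\sqrt{1-t^2}X_0,\,t^2I)$. Denote by

- $\mu(\theta)$ the Lebesgue density of $\theta$;
- $f(X\mid\theta)$ the density of $X$ given $\theta$, with respect to $\gamma_0$;
- $j(D)$ the density of $D$ with respect to $\gamma_0\otimes dy$.

Set $\mathcal K_0=\mathbb E\log f$ and $\mathcal J_0=\mathbb E\log j$. The chain rule gives $0\le\mathcal K_0\le\mathcal K$ and
$$\mathcal K-\mathcal J=I(X_0;\theta\mid\omega')+\mathcal K_0-\mathcal J_0.$$

Draw $\theta^0,\dots,\theta^q$ independently from $\nu(\cdot\mid\omega,D)$, and independently of $G$. Let $E$ be the matrix with columns $\theta^h-\theta^0$ for $1\le h\le q$. It has full rank by (11). Given $(\omega',X_0)$, the joint law of $X$ and the replicas is
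$$j(X,X\theta^0)^{-q}\,\delta_0(XE)\,\gamma_0(dX)\prod_{h=0}^qf(X\mid\theta^h)\mu(\theta^h)\,d\theta^h.$$
Here $\delta_0(XE)$ denotes the coarea measure on $\{XE=0\}$. Where $X$ and $E$ have full rank, the coarea formula lets us integrate it first in $X$ or first in the replicas.

Compare this law with the one that draws the replicas independently from $\mu$, and then draws $X$ from $\gamma_0$ conditioned on $XE=0$. The density ratio is $j^{-q}\varphi(E)\prod_hf(X\mid\theta^h)$, where
$$\varphi(E)=(2\pi t^2)^{-nq/2}\det(E^\top E)^{-n/2}\exp\Big(-\frac{1-t^2}{2t^2}\|X_0P_E\|_F^2\Big)$$
is the $\gamma_0$-density of $XE$ at zero. Relative entropy is nonnegative, so
$$(q+1)\mathcal K_0-q\mathcal J_0+\mathbb E\log\varphi(E)\ge0.$$

Since $XE=0$, we have $X_0P_E=tGP_E$, whose mean squared Frobenius norm is $t^2nq$. The determinant is the product of the squared distances from each replica to the affine span of the earlier ones. Thus (11) gives $\mathbb E\log\det(E^\top E)\ge q(\log s^2-o(1))$. Dividing by $q$ and using $\mathcal K_0/q=o(d)$ proves (14).

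*Step 2.3. Transport and reflection.* We construct a second dataset that produces the same messages and nearly fits a perturbed parameter.

Let $\lambda=\sqrt{1+\delta^2/s^2}$. Let $S=I-2P_W$, where $W$ is an independent uniformly random subspace of dimension $\lfloor d(1-1/\lambda)/2\rfloor$. Given $\omega'$, the laws of $X_0$ and of $X$ have mean relative entropy at most $\mathcal K$ from $\gamma$. Using the couplings of Proposition 2, with fresh randomness each time:

1. From $(\omega',X_0)$, draw $\Gamma$ with conditional law $\gamma$ given $\omega'$, and with $\mathbb E\|\Gamma-X_0\|_F^2\le2\mathcal K$.
2. From $(\omega',\Gamma S)$, draw $D'=(X',y')$ with conditional law $\nu_{D\mid\omega'}$ given $\omega'$, and with $\mathbb E\|X'-\Gamma S\|_F^2\le2\mathcal K$.

The second draw is possible because $\Gamma S$ has law $\gamma$ for every $S$. For the same reason, $D'$ is independent of $S$ given $\omega'$. Since $(\omega',D')$ has the law of $(\omega',D)$, we have $D'\in\mathcal R$ and $z=z(\omega,D')$, and $\mathbb E\|y'-X'z\|^2=o(d)$.

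The matrix $\Delta=X'S-X_0$ satisfies $\mathbb E\|\Delta\|_F^2\le8\mathcal K$ and is independent of $u$ given $(\omega,D)$. By (10), $\mathbb E\|\Delta u\|^2\le96\,\mathcal K/a=o(d)$. Now
$$X'Su=tGu+\sqrt{1-t^2}\,Xu+\Delta u,$$
so (12) gives
$$\mathbb E\|y'-X'(z+s\lambda Su)\|^2\le n\sigma^2\lambda^2+o(d).\tag{15}$$

For fixed $u$, the component of $Su$ along $u$ is $(1/\lambda+o(1))u$ in probability, and the remaining component has a uniform direction in $u^\perp$. Also $\|u\|\to1$. We can therefore draw $\xi'$ from $(\omega',\theta,S)$ so that it is uniform on the sphere of radius $\delta$, is independent of $(\omega',\theta)$, and satisfies
$$\theta':=\theta+\xi'=z+s\lambda Su+o(1)\quad\text{in probability.}\tag{16}$$
Data processing gives
$$I(D';\theta'\mid\omega')\le I(D';\theta,S\mid\omega')=I(D';\theta\mid\omega',S)\le I(X_0;\theta\mid\omega'),\tag{17}$$
$$H(z\mid\omega,\theta')\ge H(z\mid\omega,\theta,\xi')=H(z\mid\omega,\theta).\tag{18}$$

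*Step 2.4. Passing to the perturbation in $\ker X_i$.* The chain rule gives
$$\mathbb E\,\mathrm{KL}(\nu_{X_i\mid\omega,\theta}\|\gamma)=o(d^2),\qquad \mathbb E\,\mathrm{KL}(\nu_{\zeta\mid\omega,\theta,X_i}\|\gamma)=o(d).$$
By Proposition 2, there is a standard Gaussian matrix $\Gamma_i$, independent of $(\omega,\theta)$, with $\mathbb E\|X_i-\Gamma_i\|_F^2=o(d^2)$. There is also a standard Gaussian vector $\zeta'$, independent of $(\omega,\theta,X_i,\Gamma_i)$, with $\mathbb E\|\zeta-\zeta'\|^2=o(d)$. Since $\alpha_i<1$,
$$\|P_{\ker X_i}-P_{\ker\Gamma_i}\|_F^2\le\frac{2\|X_i-\Gamma_i\|_F^2}{\sigma_{\min}(\Gamma_i)^2}=o(d)\quad\text{in probability.}$$
So $\xi$ is within $o(1)$, in probability, of $\delta P_{\ker\Gamma_i}\zeta'/\|P_{\ker\Gamma_i}\zeta'\|$. The latter vector is uniform on the sphere of radius $\delta$ and independent of $(\omega,\theta)$, just as $\xi'$ is.

Consequently we can draw $\theta''$ from $(\omega,\theta')$ alone, so that $(\omega,\theta'')$ has the law of $(\omega,\theta+\xi)$ and $\|\theta''-\theta'\|\to0$ in probability. This error and the error in (16) are bounded, and $\mathbb E\|X'\|^4=O(d^2)$. Hence (15) implies
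$$\mathbb E\|y'-X'\theta''\|^2\le n\sigma^2\lambda^2+o(d).\tag{19}$$

*Step 2.5. Bounding the smoothed factor.* Given $(\omega,\theta',\theta'')$, the law of $D'$ depends only on $(\omega,\theta')$ and is supported on $\mathcal R$. Its relative entropy from the law of noisy data with parameter $\theta''$ is therefore at least $\log(1/\tilde F(\theta''))$. Expanding that relative entropy, and using that $z$ is a function of $(\omega,D')$, gives
$$\mathbb E\log\frac1{\tilde F(\theta+\xi)}\le\mathcal J+I(D';\theta'\mid\omega')-H(z\mid\omega,\theta')+\frac n2\log(2\pi\sigma^2)+\frac{\mathbb E\|y'-X'\theta''\|^2}{2\sigma^2}.$$
Insert (17)–(19), then (14), then (13). The result is
$$\mathbb E\log\frac{F(\theta)}{\tilde F(\theta+\xi)}\le\frac n2(\lambda^2-1+t^2)+o(d)=\frac{n(\delta^2+\sigma^2)}{2s^2}+o(d).$$
Since $s\ge1$, this contradicts (8). ∎

***Step 3. Proof of part 1.*** Suppose $\mathcal G_0$ holds and some $\mathcal H_{g,i}(l)$ with $l\le d$ fails. Choose one with the smallest $l$. Then $\mathcal G_g(l)$ holds, because it involves only earlier rounds. By Lemma 2 and a union bound, this has probability $O(d^{-2})$. Also $\Pr(\mathcal G_0^c)\le e^{-cd}$.

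Outside these events, every $\mathcal G_i(k)$ holds. Lemma 1 with $x=1$ and $z=\hat\theta_i(k)$, and another union bound, give $\|\hat\theta_i(k)-\theta_i\|^2>d\,\tilde e_i(k)$ for all $i$ and $k\le d$. This proves part 1.

***Step 4. Proof of part 2.*** First use exact coefficients and no rounding. Put $Q_g=I-P_g/\alpha_g$ and $k_g=k-\tau_{ig}$. For any matrix $U$, with $\theta_g=Ub_g$, Algorithm 1 satisfies
$$m-\theta_i=\Big[\sum_{g\in\mathcal N_i(k)}\frac{\alpha_g}{e_g(k_g)}\big(z_g(k_g)-\theta_g\big)b_g^\top-U\Big]A_i(k)^{-1}b_i,$$
$$z_i(k)-\theta_i=Q_i(m-\theta_i),\qquad \hat\theta_i(k)-\theta_i=\big((1-\alpha_i)I+\alpha_iQ_i\big)(m-\theta_i).$$
Each error thus has the form $\sum_{j\le r}x_j(Q)U_j$, where $U_j$ is the $j$-th column of $U$ and $x_j$ is a polynomial of degree at most $k+1$. For $z_i(k)-\theta_i$, every word in $x_j$ starts with $Q_i$ and has no two equal adjacent letters.

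In the free limit, $Q_g$ has trace $0$ and $\|Q_g\|_2^2=(1-\alpha_g)/\alpha_g$. Distinct words without equal adjacent letters are orthogonal, and their norms are multiplicative. Call $\sum_j\|x_j\|_2^2$ the *energy* of the error.

Suppose $z_g(l)-\theta_g$ has energy $e_g(l)/\alpha_g$ for all $g$ and $l<k$. By orthogonality, $m-\theta_i$ has energy
$$\sum_{g\in\mathcal N_i(k)}\frac{\alpha_g}{e_g(k_g)}\big(b_g^\top A_i(k)^{-1}b_i\big)^2+\|A_i(k)^{-1}b_i\|^2=b_i^\top A_i(k)^{-1}b_i.$$
Hence $z_i(k)-\theta_i$ has energy $e_i(k)/\alpha_i$, which closes the induction, and $\hat\theta_i(k)-\theta_i$ has energy $e_i(k)$.

The columns $U_j$ are independent Gaussians, so Proposition 3(a) gives the claimed limit. Estimated coefficients and rounding change a fixed number of bounded linear steps by $o(\sqrt d)$. This proves part 2.

***Step 5. Proof of part 3.*** Fix $\rho_1\in(\rho^\star,\rho)$. Consider an epoch that starts with a small error $\varepsilon=\|\hat\Theta-\Theta\|_F/\sqrt d$, and put $E=(I-P_{\hat U})U$. We have $\|EB\|\le2\|\hat\Theta-\Theta\|$ and $U^\top U/d\to I$. Therefore
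$$\|E\|_F\le C\varepsilon\sqrt d,\qquad\|P_{\hat U}-P_U\|\le C\varepsilon.\tag{20}$$

The matrix $P_g'$ projects onto the intersection of the row space of $X_g$ with $\hat U^\perp$. So $P_g'\theta_g=P_g'Eb_g$, and the epoch runs Algorithm 1 on the representation $E$ with the true heads. The identities of Step 4 express $f_g-Eb_g$ through the same polynomials $x_j$, now in the $P_h'$ and applied to the columns of $E$.

Let $P_g^\star$ be the projection obtained when $\hat U$ spans the true subspace. Since $U^\top P_gU/d\to\alpha_gI$, (20) gives $\|T_g\|\le C$ and $\|P_g'-P_g^\star\|\le C\varepsilon$.

Given $U$, the $P_g^\star$ are independent uniformly random projections of rank $n_g-r$ in $U^\perp$. By Propositions 1 and 3, the polynomials $x_j$ evaluated at them have operator norm at most $CK_0^{3/2}\rho_1^{K_0/2}+o(1)$ on $U^\perp$. The remaining part of $E$ is small, since $\|P_UE\|_F\le C\varepsilon\|E\|_F$.

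Finally, $(I-T_g)\hat U=0$, so $\theta_g^+-\theta_g=(I-T_g)(f_g-Eb_g)$. All vectors sent during the epoch have norm at most $C_{K_0}\varepsilon\sqrt d$. Including coefficient and rounding errors, the next error satisfies
$$\varepsilon^+\le\big(CK_0^{3/2}\rho_1^{K_0/2}+C_{K_0}\varepsilon+o(1)\big)\varepsilon+O(e^{-d^2}).$$
Here $C$ does not depend on $K_0$. The bound holds for all epochs on a single event of probability $1-o(1)$, because it uses operator norms of matrices that do not depend on the epoch.

An epoch lasts $K_0+\tau_{\max}$ rounds. Choose $K_0$ so that the first term in parentheses is at most $\frac12\rho^{(K_0+\tau_{\max})/2}$. By part 2 and Proposition 1, choose $K_1$ so that initially $C_{K_0}\varepsilon\le\frac14\rho^{(K_0+\tau_{\max})/2}$. Iterating the bound and using (20) proves part 3.

***Step 6. Proof of part 4.*** For sufficiency, use part 3 with $\rho$ close to $\rho^\star$. Since $K_\epsilon=o(d)$, the total number of bits is $o(d^2)$ when $\chi_d\to0$ slowly enough.

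For necessity, combine Proposition 1 with part 1, applied with a sufficiently small tolerance. For every $\rho<\rho^\star$, some node has squared relative error at least $c\rho^k$ for all $k\le d$, with probability $1-o(1)$. For $\rho$ close to $\rho^\star$ and $k\le(1-\eta)K_\epsilon$, this exceeds any constant multiple of $\epsilon^2$.

A node holding $\hat U$ with $\mathrm{SD}(\hat U,U)\le\epsilon$ can compute $T_g\theta_g$, whose relative error is $O(\epsilon)$. So the lower bound also applies to the subspace criterion. This completes the proof of Theorem 1. ∎

## V. Examples

**Corollary 1 (sample threshold).** Let $\alpha_g=\alpha$ and $L>r$, and suppose that any $r$ heads are linearly independent. Then $\rho^\star<1$ if and only if $\alpha L>r$. In that case
$$\rho_0\le\rho^\star\le\rho_0^{1/\tau_{\max}},\qquad\rho_0=\frac{r(1-\alpha)}{\alpha(L-r)}.$$

*Proof.* On the complete graph, (2) says that every leverage score $w_ib_i^\top(\sum_gw_gb_gb_g^\top)^{-1}b_i$ is at most $\alpha\rho/(1-\alpha+\alpha\rho)$. The scores sum to $r$. Forster's theorem [19] provides positive weights that make them all equal when the vectors are in general position. So $\rho$ is admissible exactly when $\rho\ge\rho_0$. For other graphs, use $\rho^{\tau_{\max}}\le\rho^{\tau_{ig}}\le\rho$ for $g\ne i$. ∎

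Thus Algorithm 2 converges linearly on every connected graph once the total sample size exceeds $dr$ by any constant factor.

Now let node $g$ hold a fixed set $\mathcal S_g$ of tasks with $n$ samples each, as in [1], and let it process them jointly without restriction. Suppose that $r$ divides $|\mathcal S_g|$, that $n|\mathcal S_g|/(dr)\to a_g\in(0,1)$, and that $\sum_ga_g>1$. Call the heads *locally isotropic* if, at every node,
$$\sum_{t\in\mathcal S_g}\frac{b_tb_t^\top}{\|b_t\|^2}=\frac{|\mathcal S_g|}{r}I.$$
Let $\lambda_{\mathrm P}(\rho)$ be the Perron eigenvalue of the matrix $[\rho^{\tau_{ig}}a_g]_{i,g}$.

**Corollary 2 (several tasks per node).** Let $\rho^\star\in(0,1)$ solve $\lambda_{\mathrm P}(\rho^\star)=1$. The sufficiency statement in part 4 of Theorem 1 holds for all locally isotropic heads, and the necessity statement holds for some.

*Proof.* For necessity, divide each node's tasks equally among the $r$ standard basis vectors. Reveal columns $2,\dots,r$ of $U$ to everyone, so that the data of the corresponding tasks act as random seeds. What remains is a rank-one problem with one merged task per node and $\alpha_g=a_g$. For it, (2) reads $w_i\le a_i\sum_g\rho^{\tau_{ig}}w_g$. By Perron–Frobenius, this has a positive solution exactly when $\lambda_{\mathrm P}(\rho)\ge1$.

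For sufficiency, treat each task as a node and divide each round into $N$ steps. Use distance $1$ between tasks at the same node and $N\tau_{ig}$ otherwise. Fix $\rho\in(\rho^\star,1)$, let $x$ be the Perron vector at $\rho$, and put $w_t=x_g/\|b_t\|^2$ for $t\in\mathcal S_g$. By local isotropy, these weights make $\rho^{1/N}$ admissible whenever $\rho^{1/N}\lambda_{\mathrm P}(\rho)\ge1$. This holds for large $N$, and part 3 of Theorem 1 gives the rate $\rho$ per round. ∎

On a vertex-transitive graph with $a_g=a$, the equation becomes $a\sum_g(\rho^\star)^{\tau_{1g}}=1$.

| Network | Optimal rate $\rho^\star$ |
|---|---|
| Complete graph | $(1-a)/(a(L-1))$ |
| Hypercube of dimension $p$ | $a^{-1/p}-1$ |
| Cycle, as $L\to\infty$ | $(1-a)/(1+a)$ |
| Torus of dimension $p$, as $L\to\infty$ | $(1-a^{1/p})/(1+a^{1/p})$ |

On the cycle, the optimal coefficient of $\log(1/\epsilon)$ stays bounded as $L$ grows. The coefficient in the guarantee of [1] grows like $L^2\log L$.

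## VI. Conclusion

We determined the leading term of the round complexity of decentralized MTRL among all protocols with subquadratic communication, for accuracies as small as $e^{-o(d)}$. The factor $\log(1/\epsilon)$ that remains in [1] is unavoidable. Its optimal coefficient depends on how much relevant data lies at each distance from each node.

Two cases are not covered. We keep the number of tasks fixed and the sample sizes proportional to $d$, so the regime $n=o(d)$ remains open. For nodes that jointly process several tasks, we give the minimax rate over locally isotropic heads, but not the rate of every individual configuration.
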